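# EXACT IDENTIFICATION OF THE $L_1$-BEST HISTOGRAM

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a sample of size $n$ from a positive, non-uniform, continuously differentiable density $f$ on $[0,1]$. Let $K_n$ be the number of equal bins for which the histogram of this sample is closest to $f$ in $L_1$. We construct a statistic that equals $K_n$ with probability tending to one, provided that the modulus of continuity of $f'$ is $o(\sqrt{\delta\log(1/\delta)})$. For moduli of larger order than $\sqrt{\delta\log(1/\delta)}$, the worst-case probability of success of every statistic tends to zero. In the first case the error of the selected histogram is asymptotically normal, and it improves on every nonrandom choice of the number of bins by an amount of order at least $\sqrt{\log n/n}$.

*AMS subject classifications:* Primary 62G07, Secondary 62G20, 60G70.

*Key words:* Histogram estimate, $L_1$ error, number of bins, estimation of loss, central limit theorem.

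## I. INTRODUCTION

Let $X_1,\dots,X_n$ be independent, with law $\mu$ and density $f$ on $[0,1]$, and let $\mu_n$ be their empirical measure. For $k\ge1$ put $A_{kj}=((j-1)/k,j/k]$ and
$$f_{n,k}=k\mu_n(A_{kj})\ \text{ on }A_{kj},\qquad L_k=\int|f_{n,k}-f|.$$
Since $L_k\to2$ as $k\to\infty$, the sequence $(L_k)$ has a smallest minimizer $K_n$. It depends both on the sample and on the unknown $f$.

For continuously differentiable densities on the line and bins of width $cn^{-1/3}$, Berlinet, Devroye and Györfi (1995) showed that the $L_1$ error, centered at its mean and multiplied by $\sqrt n$, is asymptotically normal with variance
$$\int V\Big(\frac{c^{3/2}|f'|}{2\sqrt f}\Big)f .\tag{1}$$
The function $V$ is recalled below. Related limit laws are due to Csörgő and Horváth (1988), Beirlant, Györfi and Lugosi (1994), and Giné, Mason and Zaitsev (2003). Devroye (1991) proved that, for all $f$, $n$ and $k$,
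$$\mathrm P\{\sqrt n\,|L_k-\mathrm EL_k|>t\}\le2e^{-t^2/2}.\tag{2}$$

The fluctuation of $L_k$ is thus small compared with its mean, which is at best of order $n^{-1/3}$. It nevertheless decides which histogram is best, because about $n^{1/4}$ values of $k$ have a mean error within $n^{-1/2}$ of the minimum. We ask whether this fluctuation can be read from the data, and whether it can be read well enough to find $K_n$ itself.

Earlier selection rules have other targets. Stone (1985) showed that cross-validation attains the smallest integrated squared error up to a factor $1+o(1)$. Hall and Wand (1988) and Wand (1997) are concerned with nonrandom optimal widths. Devroye and Lugosi (2004) obtain $L_1$ bounds with a constant factor for all densities. Guarantees of this type cannot separate the candidates just described. For kernel estimates, Hall and Marron (1987, 1991) proved that the bandwidth minimizing the realized squared error cannot be estimated with relative error $o(n^{-1/10})$, and $n^{-1/10}$ is the order of its own relative fluctuation.

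For sufficiently smooth positive densities, histograms behave differently. Although $K_n$ escapes every nonrandom set of $n^\gamma$ integers with $\gamma<1/4$, it can be found exactly. We determine the order of smoothness that this requires, and the limit law of the resulting error. We know of no earlier result on exact identification of $K_n$.

Several of our tools are borrowed. The formula for the error in one bin is that of Berlinet, Devroye and Györfi. Strong approximation was applied to $L_p$ errors by Csörgő and Horváth. Our residuals are a variant of the pseudo-residuals of Gasser, Sroka and Jennen-Steinmetz (1986). Estimation of a realized loss is classical for normal means (Lu and Berger 1989), as are normal limits for maxima of strongly dependent Gaussian variables (Mittal and Ylvisaker 1975).

## II. MAIN RESULTS

Fix $D>2$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. Let $\mathcal F(\omega)$ be the class of continuously differentiable densities on $[0,1]$ such that
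$$f\ge1/D,\qquad|f'|\le D,\qquad\int|f'|\ge1/D,\qquad|f'(x)-f'(y)|\le\omega(|x-y|).$$
The critical modulus turns out to be
$$\omega_0(\delta)=\sqrt{\delta\log(e/\delta)}.$$

Let $U$ be uniform on $[-1,1]$ and let $N$ be an independent standard normal variable. Put
$$\Psi(\alpha,z)=\mathrm E|z-\alpha U|=\begin{cases}|z|&\text{if }|z|\ge|\alpha|,\\ (z^2+\alpha^2)/(2|\alpha|)&\text{if }|z|<|\alpha|.\end{cases}$$
This is $\psi_{|\alpha|}(|z|)$ in the notation of Berlinet, Devroye and Györfi, and $V(\alpha)=\operatorname{Var}\Psi(\alpha,N)$.

Our rule estimates both arguments of $\Psi$ in each bin. Set $m=\lceil n^{1/24}\rceil$ and $b=n^{-1/4}$. Given $k$, let $x_j$ be the center of $A_{kj}$, let $Y_j=\mu_n(A_{kj})$ for all integers $j$, and define
$$R_j=\Big(1+\frac1{2m}\Big)^{-1/2}\Big(Y_j-\frac1{2m}\sum_{0<|i|\le m}Y_{j+i}\Big),\qquad
\hat s(x)=\frac{\mu_n((x,x+b])-\mu_n((x-b,x])}{b^2},$$
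$$\hat L_k=\sum_{j:\ A_{kj}\subset[b,1-b]}\Psi\Big(\frac{\hat s(x_j)}{2k^2},R_j\Big).$$
Let $\hat K_n$ be the smallest minimizer of $\hat L_k$ over $\mathcal K=\{k:\ n^{1/3}/\log n\le k\le n^{1/3}\log n\}$. The rule uses neither $D$ nor $\omega$.

**Theorem 1.** *(a) If $\omega(\delta)/\omega_0(\delta)\to0$ as $\delta\downarrow0$, then*
$$\inf_{f\in\mathcal F(\omega)}\mathrm P\{\hat K_n=K_n\}\to1 .$$
*(b) If $\omega(\delta)/\omega_0(\delta)\to\infty$ as $\delta\downarrow0$, then for every sequence of statistics $\tilde K_n$,*
$$\inf_{f\in\mathcal F(\omega)}\mathrm P\{\tilde K_n=K_n\}\to0 .$$

In particular, if $f'$ is assumed Hölder continuous of order $s$, uniform identification is possible exactly when $s\ge1/2$.

To describe the gain, let $g(\alpha)=\mathrm E\Psi(\alpha,N)$ and
$$\alpha_c=\frac{c^{3/2}f'}{2\sqrt f},\qquad\Lambda(c)=c^{-1/2}\int\sqrt f\,g(\alpha_c).$$
Then $n^{-1/3}\Lambda(c)$ is the familiar leading term of the mean error at width $cn^{-1/3}$ (Devroye and Györfi 1985, Chapter 5). By Lemma 1, $\Lambda$ has a unique minimizer $c_*$. Write $\Lambda_*=\Lambda(c_*)$ and $\alpha_*=\alpha_{c_*}$. Let $V(\alpha,t)$ be the covariance of $\Psi(\alpha,N)$ and $\Psi(\alpha,N')$, where $(N,N')$ is a standard normal pair with correlation $t$. Put
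$$\sigma^2=\int V(\alpha_*)f,\qquad\rho^2=2\int_0^1\!\!\int_0^1V(\alpha_*(x),t)f(x)\,\mathrm dt\,\mathrm dx,\qquad\tau^2=\sigma^2-\rho^2 .$$
Thus $\sigma^2$ is the expression (1) at $c=c_*$.

**Theorem 2.** *Fix $f\in\mathcal F(\omega)$, where $\omega=o(\omega_0)$. Then $0<\rho^2\le2\sigma^2/3$, and*
$$\sqrt n\,\big(L_{\hat K_n}-n^{-1/3}\Lambda_*\big)+\tau\sqrt{\tfrac12\log n}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,\rho^2).$$
*The same holds for $L_{K_n}=\min_kL_k$. Moreover, let $0\le\gamma<1/4$, and let $\mathcal D_n$ be nonempty nonrandom sets of at most $n^\gamma$ positive integers. For every $\varepsilon>0$, with probability tending to one,*
$$\min_{k\in\mathcal D_n}L_k-L_{\hat K_n}\ge\tau\Big(\sqrt{1/2}-\sqrt{2\gamma}-\varepsilon\Big)\sqrt{\frac{\log n}n}.$$

The case $\gamma=0$ shows that $\hat K_n$ beats every nonrandom choice, including those made with knowledge of $f$. Our last result shows that observing the fluctuation of one given histogram takes slightly more smoothness than finding the best histogram.

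**Theorem 3.** *Fix $c>0$ and let $k=\lfloor n^{1/3}/c\rfloor$. If $\omega(\delta)=o(\sqrt\delta)$, then $\sqrt n(\hat L_k-L_k)\to0$ in probability, uniformly on $\mathcal F(\omega)$. If $\liminf_{\delta\downarrow0}\omega(\delta)/\sqrt\delta>0$, then no sequence of statistics has this property.*

These results are asymptotic. The remainders in the proofs decrease slowly, and we make no claim for moderate $n$. Theorem 1 does not decide the case where $\omega$ has exactly the order of $\omega_0$.

## III. LEMMAS AND PROOFS

Put $\kappa=n^{1/3}$, so that $m\sim\kappa^{1/8}$ and $b=\kappa^{-3/4}$. In all the lemmas, $f\in\mathcal F(\omega)$ with $\omega\le C_0\omega_0$, and $f$ may depend on $n$. Bounds are uniform in $f$, and $C$ denotes constants depending only on $D$ and $C_0$. "With high probability" means with probability tending to one uniformly in $f$.

We write $X=O^*(u)$ if, for all $\varepsilon,A>0$, we have $\mathrm P\{|X|>n^\varepsilon u\}\le n^{-A}$ for large $n$, uniformly in $f$ and in all indices. Such bounds absorb powers of $\log n$. They hold simultaneously over polynomially many indices.

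We use Hoeffding's inequality and the Gaussian concentration bound $2e^{-t^2/(2v^2)}$ for $v$-Lipschitz functions of independent standard normal variables. We also use Rosenthal's inequality: for independent centered variables and $r\ge2$,
$$\Big\|\sum\xi_i\Big\|_r\le C_r\Big\{\Big(\sum\|\xi_i\|_2^2\Big)^{1/2}+\Big(\sum\|\xi_i\|_r^r\Big)^{1/r}\Big\}.$$

The function $\Psi$ is even and 1-Lipschitz in each argument. Put $G(y)=\mathrm E|N-y|$. Then $G'$ is odd, $|G'|\le1$, $0<G''\le1$, and $g(\alpha)=\mathrm EG(\alpha U)$.

Finally, let $H(x,s)$ have period one in $s$, and suppose that it changes by at most $\varepsilon$ when $x$ changes by at most $1/k$. Freezing $x$ on each $A_{kj}$ gives
$$\Big|\int_0^1H(x,kx)\,\mathrm dx-\int_0^1\!\!\int_0^1H(x,s)\,\mathrm ds\,\mathrm dx\Big|\le2\varepsilon.\tag{3}$$

**Lemma 1.** *The minimizer $c_*$ is unique, and $c_*,\Lambda_*\in[1/C,C]$. We have $\Lambda(c)-\Lambda_*\ge C^{-1}\log^2(c/c_*)$ for all $c$, and $\Lambda(c)-\Lambda_*\le C\log^2(c/c_*)$ for $1/2\le c/c_*\le2$. For two densities in the class, $|c_*(f)-c_*(\tilde f)|\le C\sup|f'-\tilde f'|$.*

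*Proof.* Since $\max(\sqrt{2/\pi},|\alpha|/2)\le g(\alpha)\le1+|\alpha|$, the ratio $\Lambda(c)/(c^{-1/2}+c)$ lies in $[1/C,C]$. As $g$ is even and convex,
$$\frac{\mathrm d^2}{\mathrm dt^2}\Lambda(e^t)=e^{-t/2}\int\sqrt f\,\Big\{\tfrac14g(\alpha)+\tfrac34\alpha g'(\alpha)+\tfrac94\alpha^2g''(\alpha)\Big\}_{\alpha=\alpha_{e^t}}\ge\tfrac14\Lambda(e^t)\ge\frac1C .$$
On compact sets of $t$ this second derivative is bounded above, and the first derivative changes by at most $C\sup|f'-\tilde f'|$ when $f$ is replaced by $\tilde f$. All the claims follow. ∎

Given $k\in\mathcal K$, put
$$p_j=\mu(A_{kj}),\qquad s_j=k\int_{A_{kj}}f',\qquad v_j=\sqrt{f(x_j)/k},\qquad\alpha_j=\frac{\sqrt n\,s_j}{2k^2v_j}=\frac{(\kappa/k)^{3/2}s_j}{2\sqrt{f(x_j)}}.$$
Note that $\sum v_j^2=1+O(1/k)$. Define $w(\alpha,\cdot)$ on $[0,1]$ by
$$\partial_tw(\alpha,t)=-G'(\alpha(2t-1)),\qquad\int_0^1w(\alpha,t)\,\mathrm dt=0.$$
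Since $w(\alpha,t)=w(\alpha,1-t)$, its periodic extension in $t$ is bounded and Lipschitz in both variables. Let $w_k(x)=w(\alpha_j,kx)$ on $A_{kj}$, and define the nonrandom *resonance*
$$a_k=\frac{\sqrt n}k\int f'w_k .$$
Lemmas 2 and 3 show that, to the accuracy we need, $a_k$ is the only part of $\sqrt nL_k$ that our estimate misses.

**Lemma 2.** *The sample can be constructed together with a Brownian motion $B$ so that the following holds. Let $N_{kj}=\sqrt k\int_{A_{kj}}\mathrm dB$ and $M_k=\sum_jv_j\Psi(\alpha_j,N_{kj})$. Then, for $k\in\mathcal K$,*
$$\sqrt nL_k=M_k+a_k+O^*(\kappa^{-1/2}),\qquad\mathrm EM_k=\sqrt\kappa\,\Lambda(\kappa/k)+O^*(\kappa^{-1/2}),$$
$$|a_k|\le\sqrt n\,\omega(1/k)/k.\tag{4}$$

*Proof.* Let $F_n$ and $F$ be the distribution functions of $\mu_n$ and $\mu$. Komlós, Major and Tusnády (1975) provide a Brownian bridge $B^\circ$ with
$$\mathrm P\big\{\sup|\sqrt n(F_n-F)-B^\circ\circ F|>n^{-1/2}(C\log n+t)\big\}\le Ce^{-t/C}.$$
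Take an independent standard normal variable $\zeta$. Then $B^\circ(F(x))+\zeta F(x)=\int_0^x\sqrt f\,\mathrm dB$ for a Brownian motion $B$. Hence, simultaneously for all intervals $A$,
$$\sqrt n(\mu_n-\mu)(A)=\int_A\sqrt f\,\mathrm dB-\zeta\mu(A)+O^*(\kappa^{-3/2}).\tag{5}$$
Write $N_j=N_{kj}$. Since $\sqrt f$ is Lipschitz,
$$\sqrt n(Y_j-p_j)=v_jN_j-\zeta p_j+O^*(\kappa^{-3/2}).\tag{6}$$

On $A_{kj}$ let $e(x)=f(x)-kp_j-s_j(x-x_j)$. This function has mean zero, takes equal values at the two ends of the bin, and satisfies $|e|\le\omega(1/k)/k$. Put
$$\eta_j(u)=\frac{\sqrt n}{kv_j}\,e\Big(x_j+\frac u{2k}\Big)=O^*(\kappa^{-1/2}).$$
By (6), $\sqrt nL_k=\Xi(\zeta)+O^*(\kappa^{-1/2})$, where
$$\Xi(z)=\sum_jv_j\,\mathrm E_U\big|N_j-\alpha_jU-\eta_j(U)-zp_j/v_j\big|.$$

Fix a nonrandom $z$ with $|z|\le\log n$. Then $\Xi(z)-M_k$ is a sum of independent terms with nonrandom bounds $v_jO^*(\kappa^{-1/2})$. By Hoeffding's inequality it is within $O^*(\kappa^{-1/2})$ of its mean. By Taylor's formula for $G$, and because $\mathrm EG'(\alpha_jU)=0$, this mean is
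$$\sum_jv_j\mathrm E\{G'(\alpha_jU)\eta_j(U)\}+O^*(\kappa^{-1/2}).$$
The sum equals $\sqrt n\sum_j\int_{A_{kj}}G'(2k\alpha_j(x-x_j))e(x)\,\mathrm dx$, which obeys the bound (4). Integrate by parts on each bin. The boundary terms cancel, $e'=f'-s_j$, and $w_k$ has mean zero on the bin, so the sum is $a_k$. Since $\Xi$ is 1-Lipschitz, a grid of mesh $1/n$ in $z$ allows us to take $z=\zeta$.

Lastly, $\sqrt\kappa\Lambda(\kappa/k)=\sqrt k\int\sqrt f\,g(\alpha_{\kappa/k})$. On each bin replace $f$ by $f(x_j)$ and expand in $f'-s_j$. The linear term integrates to zero. We obtain $\sum v_jg(\alpha_j)=\mathrm EM_k$ with an error $O^*(\sqrt k\,(k^{-1}+\omega(1/k)^2))=O^*(\kappa^{-1/2})$. ∎

**Lemma 3.** *For $k\in\mathcal K$, $\ \sqrt n\hat L_k=M_k+O^*(\kappa^{-1/16})$.*

*Proof.* All sums below run over the bins contained in $[b,1-b]$. The other $O^*(\kappa^{1/4})$ bins contribute $O^*(\kappa^{-1/4})$ to $M_k$.

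*Step 1: Gaussian representation.* Let $N_j'$ be formed from the $N_i$ as $R_j$ is formed from the $Y_i$. It is standard normal. Let
$$\xi_j=\frac{\sqrt k}{2k^2b^2}\{B(x_j+b)-2B(x_j)+B(x_j-b)\},$$
whose standard deviation is $O((kb)^{-3/2})=O^*(\kappa^{-3/8})$. The variables $\xi_j$ and $N_j'$ are independent, because they are Wiener integrals of functions that are respectively odd and even about $x_j$.

Put $\bar s=\mathrm E\hat s$. Then $\bar s=f'*\varphi_b$ on $[b,1-b]$, where $\varphi_b(y)=(b-|y|)^+/b^2$. We shall use
$$|f(x+h)-2f(x)+f(x-h)|\le h\,\omega(h).\tag{7}$$
This gives $|\mathrm ER_j|\le mk^{-2}\omega(m/k)$. Also $|\bar s(x_j)-s_j|\le2\omega(b)$. Therefore
$$\beta_j:=\frac{\sqrt n\,\mathrm ER_j}{v_j}=O^*(\kappa^{-5/16}),\qquad\beta_j':=\frac{\sqrt n(\bar s(x_j)-s_j)}{2k^2v_j}=O^*(\kappa^{-3/8}).$$
Apply (5) and (6), and replace $\sqrt f$ by $\sqrt{f(x_j)}$. We find
$$\sqrt nR_j=v_j(N_j'+\beta_j)+O^*(m\kappa^{-3/2}),\qquad\frac{\sqrt n\,\hat s(x_j)}{2k^2}=v_j(\alpha_j+\beta_j'+\xi_j)+O^*(\kappa^{-3/2}).$$
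Since $\Psi$ is homogeneous and Lipschitz,
$$\sqrt n\hat L_k-M_k=\sum v_jD_j+\sum v_jD_j'+O^*(\kappa^{-1/4}),$$
where
$$D_j=\Psi(\alpha_j,N_j')-\Psi(\alpha_j,N_j),\qquad D_j'=\Psi(\alpha_j+\beta_j'+\xi_j,N_j'+\beta_j)-\Psi(\alpha_j,N_j').$$

*Step 2: the terms $D_j$.* These are centered, and $\|D_j\|_r\le C_rm^{-1/2}$. The Hermite expansion of $\Psi(\alpha,\cdot)$ has only even terms, and $V\le1$. Hence, for a standard normal pair with correlation $t$,
$$|\operatorname{Cov}(\Psi(\alpha,N),\Psi(\alpha',N'))|\le t^2.$$
For $i\ne j$, each of $N_i,N_i'$ has correlation at most $2/m$ in absolute value with each of $N_j,N_j'$. So $|\operatorname{Cov}(D_i,D_j)|\le16/m^2$.

Group the indices in consecutive runs of length $2m$, the last one possibly shorter. The sum of $v_jD_j$ over a run has variance $O(1/k)$ and $r$-norm $O(\sqrt{m/k})$. The even-numbered runs are independent, and so are the odd-numbered runs. For every fixed $r\ge4$, Rosenthal's inequality gives
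$$\Big\|\sum v_jD_j\Big\|_r=O\big(m^{-1/2}+k^{1/r}\sqrt{m/k}\big)=O(\kappa^{-1/16}).$$
By Markov's inequality, $\sum v_jD_j=O^*(\kappa^{-1/16})$.

*Step 3: the terms $D_j'$.* Each has $r$-norm $O^*(\kappa^{-5/16})$ and depends only on the increments of $B$ in $[x_j-b,x_j+b]$. Split the indices into residue classes modulo $\lceil2bk\rceil$ and apply Rosenthal's inequality in each class. This gives
$$\sum v_j(D_j'-\mathrm ED_j')=O^*(\sqrt{bk}\,\kappa^{-5/16})=O^*(\kappa^{-3/16}).$$
By the independence of $\xi_j$ and $N_j'$, and Taylor's formula,
$$\mathrm ED_j'=\mathrm EG\big((\alpha_j+\beta_j'+\xi_j)U-\beta_j\big)-\mathrm EG(\alpha_jU)=g'(\alpha_j)\beta_j'+O^*(\kappa^{-5/8}).$$
As $\sum v_j=O^*(\kappa^{1/2})$, the remainders contribute $O^*(\kappa^{-1/8})$.

It remains to bound the linear terms. Let $A$ be the union of the retained bins, and let $u=g'(\alpha_j)$ on $A_{kj}$. By (7), $|\bar s'|\le\omega(b)/b$, so $\bar s$ varies by $O^*(\kappa^{-5/8})$ on a bin. Thus
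$$\sum v_jg'(\alpha_j)\beta_j'=\frac{\sqrt n}{2k}\Big\{\int_Au\,(\bar s-f')+O^*(\kappa^{-5/8})\Big\}.$$
By the symmetry of $\varphi_b$,
$$\int_Au\,(\bar s-f')=-\frac12\iint_{A\times A}\varphi_b(x-y)(u(x)-u(y))(f'(x)-f'(y))\,\mathrm dx\,\mathrm dy+O(b).$$
Both differences are $O^*(\sqrt b)$ when $|x-y|\le b$, so the right side is $O^*(b)$. The linear terms therefore also contribute $O^*(\kappa^{-1/8})$. ∎

Now let $k_*=\kappa/c_*$, and put
$$\Delta_k=\sqrt n(L_k-\Lambda_*/\kappa),\qquad\hat\Delta_k=\sqrt n(\hat L_k-\Lambda_*/\kappa),\qquad q_k=\sqrt\kappa\,(\Lambda(\kappa/k)-\Lambda_*)\ge0,$$
$$\mathcal W=\{k:|k-k_*|\le n^{1/4}\log n\},\qquad\mathcal W_0=\{k:|k-k_*|\le n^{1/4}/\log n\}.$$
Lemma 1 gives $\max_{\mathcal W_0}q_k\to0$. The functions $\alpha_*$ are uniformly bounded and uniformly Hölder continuous of order $1/3$. For $k\in\mathcal W$,
$$\alpha_j-\alpha_*(x)=O^*(\kappa^{-1/4})\qquad(x\in A_{kj}).\tag{8}$$

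**Lemma 4.** *With high probability:*

*(a) $\max_{\mathcal K}|M_k-\mathrm EM_k|\le\sqrt{\log n}$;*

*(b) $\Delta_k\ge\log n$ for all positive integers $k\notin\mathcal W$, and $\hat\Delta_k\ge\log n$ for all $k\in\mathcal K\setminus\mathcal W$;*

*(c) $K_n$ and $\hat K_n$ belong to $\mathcal W$.*

*Proof.* Gaussian concentration bounds the probability that (a) fails by $|\mathcal K|\,n^{-1/2+o(1)}\to0$.

Let $k\in\mathcal K\setminus\mathcal W$. If $k\ge k_*/2$, Lemma 1 and (4) give $q_k\ge(\log n)^2/C$ and $|a_k|\le C\sqrt{\log n}$. If $k<k_*/2$, they give $q_k\ge\sqrt\kappa/C$ and $a_k=O^*(1)$. With (a) and Lemmas 2 and 3, this proves (b) on $\mathcal K$.

The $L_1$ distance from $f$ to the functions constant on each $A_{kj}$ is at least
$$\sum_j\frac{|s_j|}{4k^2}-\frac{\omega(1/k)}k\ge\frac{1/D-5\omega(1/k)}{4k}.$$
This is at least $1/(8Dk)$ when $k$ is at least some integer constant $k_0$. For smaller $k$, pass to the refinement with $kk_0$ bins. Hence $L_k\ge1/(Ck)$ always, which settles $k<\kappa/\log n$.

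If $k>2(D+1)n$, the histogram vanishes on a set of $\mu$-measure at least $1/2$, so $L_k\ge1/2$. If $\kappa\log n<k\le2(D+1)n$, the binomial variances $np_j(1-p_j)$ are bounded below. The inequality $\mathrm E|X|\ge(\mathrm EX^2)^{3/2}(\mathrm EX^4)^{-1/2}$ then gives
$$\mathrm EL_k\ge\sum_j\mathrm E|Y_j-p_j|\ge\frac{\sqrt{k/n}}C\ge\frac{\sqrt{\log n}}{C\kappa}.$$
Inequality (2) with $t=\log n$ and a union bound complete the proof of (b).

Part (c) follows because, with high probability, $\Delta_k$ and $\hat\Delta_k$ are $O(\sqrt{\log n})$ at $k=\lfloor k_*\rfloor$. ∎

Near a point $x$, the partitions with $k$ and $k+\ell$ bins are displaced by a fraction $\{\ell x\}$ of a bin, where $\{\cdot\}$ denotes the fractional part. This leads us to define
$$\Gamma(\alpha,t)=V(\alpha,\{t\})+V(\alpha,1-\{t\}),\qquad\Sigma(\ell)=\int_0^1\Gamma(\alpha_*(x),\ell x)f(x)\,\mathrm dx\quad(\ell\in\mathbb Z).$$
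The covariance of $\Psi(\alpha,N)$ and $\Psi(\alpha',N')$ is Lipschitz in $\alpha$ and $\alpha'$. It is also Lipschitz in the correlation, with derivative $\mathrm E\{\partial_z\Psi(\alpha,N)\,\partial_z\Psi(\alpha',N')\}$. In particular $\Gamma$ is Lipschitz.

**Lemma 5.** *We have $0<\rho^2\le2\sigma^2/3$. There is a centered stationary Gaussian sequence $(Z_k)$ with covariance $\Sigma$, and it has the two representations in law*
$$Z_k=\rho N+\tau Z_k',\qquad Z_k=Z_k''+\lambda\epsilon_k.$$
*In each of them the two terms are independent. The sequence $Z'$ is stationary standard Gaussian with correlations $O(|\ell|^{-1/3})$. The sequence $Z''$ is centered Gaussian, the $\epsilon_k$ are independent standard normal, and $\lambda\ge1/C$.*

*Proof.* The Hermite expansion gives $V(\alpha,t)=\sum_{q\ge1}H_q(\alpha)t^{2q}$ with $H_q\ge0$. Here $H_1(\alpha)=\frac12\operatorname{Cov}(\Psi(\alpha,N),N^2)^2$ is continuous. It is positive because both variables increase strictly with $|N|$. Since $2\int_0^1t^{2q}\mathrm dt\le2/3$, the bounds on $\rho^2$ follow.

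Clearly $\Sigma(0)=\sigma^2$, and (3) gives $\Sigma(\ell)=\rho^2+O(|\ell|^{-1/3})$ for $\ell\neq0$. For $P(t)=t^{2q}+(1-t)^{2q}$ and an integer $r\ge1$,
$$\int_0^1P(t)\cos2\pi rt\,\mathrm dt=\frac1{(2\pi r)^2}\int_0^1P''(t)(1-\cos2\pi rt)\,\mathrm dt\ge0 .$$
Hence $\Gamma(\alpha,t)=\gamma_0(\alpha)+2\sum_{r\ge1}\gamma_r(\alpha)\cos2\pi rt$, with $\gamma_r\ge0$ and $\gamma_1\ge H_1/\pi^2$. Therefore
$$\Sigma(\ell)-\rho^2=2\sum_{r\ge1}\int_0^1f(x)\gamma_r(\alpha_*(x))\cos(2\pi r\ell x)\,\mathrm dx$$
is a nonnegative definite sequence. It remains so after we subtract $\lambda^2I_{[\ell=0]}=\lambda^2\int_0^1\cos(2\pi\ell x)\,\mathrm dx$, where $\lambda^2=2\min f\gamma_1(\alpha_*)$. ∎

Divide $[0,1]$ into $\nu=\lfloor\sqrt\kappa\rfloor$ equal blocks. For $k\in\mathcal W$ let
$$T_k={\sum_j}'v_j\{\Psi(\alpha_*(x_j),N_{kj})-g(\alpha_*(x_j))\},\qquad S_k=q_k+T_k,$$
where the sum omits the bins, at most $\nu$ in number, that are not contained in one block.

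**Lemma 6.** *For $k\in\mathcal W$,*
$$\Delta_k=S_k+a_k+O^*(\kappa^{-1/16}),\qquad\hat\Delta_k=S_k+O^*(\kappa^{-1/16}).\tag{9}$$
*For $k,k'\in\mathcal W$, $\operatorname{Cov}(T_k,T_{k'})=\Sigma(k'-k)+O^*(\kappa^{-1/4})$. Moreover,*
$$\sup_{(y_k)}\big|\mathrm P\{T_k>y_k\text{ for all }k\in\mathcal W\}-\mathrm P\{Z_k>y_k\text{ for all }k\in\mathcal W\}\big|=O^*(\kappa^{-1/12}).\tag{10}$$

*Proof.* By (8) and Hoeffding's inequality, replacing $\alpha_j$ by $\alpha_*(x_j)$ changes $M_k-\mathrm EM_k$ by $O^*(\kappa^{-1/4})$. The omitted bins have $\sum v_j^2=O(\kappa^{-1/2})$. Their centered contribution is thus $O^*(\kappa^{-1/4})$ by Gaussian concentration, and its standard deviation is $O(\kappa^{-1/4})$. With Lemmas 2 and 3, this proves (9). It also allows us to restore these bins when computing covariances.

Let $k'=k+\ell$ with $\ell\ge0$, so that $\ell/k=O^*(\kappa^{-1/4})$. The correlation of $N_{kj}$ and $N_{k'j'}$ is $\sqrt{kk'}$ times the length of $A_{kj}\cap A_{k'j'}$. Put $t_j=\{\ell(j-1)/k\}$. The bin $A_{kj}$ meets at most three bins $A_{k'j'}$, and the corresponding correlations are $1-t_j$, $t_j$ and $0$, up to $O(\ell/k)$. The Lipschitz properties above give
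$$\operatorname{Cov}(T_k,T_{k'})=\frac1k\sum_jf(x_j)\Gamma(\alpha_*(x_j),t_j)+O^*(\kappa^{-1/4})=\Sigma(\ell)+O^*(\kappa^{-1/4}).$$

For (10) we use two results on probabilities of orthants in $\mathbb R^p$. Both assume that the coordinates of the vectors being compared have variances bounded below.

- If $\xi_1,\dots,\xi_\nu$ are independent centered vectors with $\mathrm E\exp(|\xi_{ik}|/C)\le2$, then replacing $\nu^{-1/2}\sum\xi_i$ by the centered Gaussian vector with the same covariance changes these probabilities by $O((\log^7(p\nu)/\nu)^{1/6})$ (Chernozhukov, Chetverikov and Kato 2017, Proposition 2.1).
- Changing each covariance of a centered Gaussian vector by at most $\varepsilon$ changes them by $O(\sqrt\varepsilon\log p)$ (Chernozhukov, Chetverikov, Kato and Koike 2022).

Take $\xi_{ik}$ to be $\sqrt\nu$ times the contribution of block $i$ to $T_k$. These vectors are independent, and their coordinates are uniformly sub-Gaussian by Gaussian concentration. Since $\sigma^2\ge\lambda^2$, both results apply. ∎

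**Lemma 7.** *With high probability, $\min_{\mathcal W}S_k\le-\frac\lambda2\sqrt{\log n}$, and the two smallest of the $S_k$, $k\in\mathcal W$, differ by more than $(\log n)^{-3}$.*

*Proof.* By (10), we may replace $T_k$ by $Z_k''+\lambda\epsilon_k$ in the first claim. At the index minimizing $\epsilon_k$ over $\mathcal W_0$, we have $q_k=o(1)$, $Z_k''=O_{\mathrm P}(1)$ by independence, and $\epsilon_k=-\sqrt{\frac12\log n}+o_{\mathrm P}(1)$. The first claim follows.

Call the difference between the two smallest entries of a vector its *gap*, and let $\varepsilon=(\log n)^{-3}$. We first treat $q+Z$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

Condition on $Z''$ and on all $\epsilon_i$ with $i\ne k$. Then $k$ is the minimizer exactly when $\epsilon_k$ lies below some threshold $t$. It is the minimizer with gap at most $2\varepsilon$ exactly when $t-2\varepsilon/\lambda\le\epsilon_k<t$. Since $\phi(u)\le(1+|u|)\Phi(u)$, the probability of the latter event together with $|\epsilon_k|\le\log n$ is at most $2\varepsilon\lambda^{-1}(1+\log n)\Phi(t)$. The expectations of $\Phi(t)$ sum to one over $k$. Hence
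$$\mathrm P\{\operatorname{gap}(q+Z)\le2\varepsilon\}\le\frac{2\varepsilon(1+\log n)}\lambda+\mathrm P\Big\{\max_{\mathcal W}|\epsilon_k|>\log n\Big\}=O((\log n)^{-2}).\tag{11}$$

We now transfer this bound to $S$. With high probability, $|\min S_k|\le\log n$. If also $\operatorname{gap}(S)\le\varepsilon$, the two best indices differ in one of their $O(\log n)$ binary digits. That digit splits $\mathcal W$ into two classes. The pair of minima of $S$ over these classes lies in one of the disjoint squares
$$(i\varepsilon,(i+1)\varepsilon]\times(i'\varepsilon,(i'+1)\varepsilon],\qquad|i-i'|\le1,\quad|i|\le2\varepsilon^{-1}\log n .$$
For a given digit, the probability of each square is a signed sum of four orthant probabilities. By (10), replacing $T$ by $Z$ for all digits and all squares costs $o(1)$ in total. For $q+Z$, membership in one of the squares forces a gap of at most $2\varepsilon$. So (11) gives
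$$\mathrm P\{\operatorname{gap}(S)\le\varepsilon\}\le O(\log n)\cdot O((\log n)^{-2})+o(1)\to0.\qquad∎$$

The next lemma says that one density can resonate with only a few partitions. Its proof uses the Halász–Montgomery argument for large values (Montgomery 1971).

**Lemma 8.** *The set $\mathcal E=\{k\in\mathcal W:|a_k|>(\log n)^{-4}\}$ has $O((\log n)^{57})$ elements.*

*Proof.* Let $k,k+\ell\in\mathcal W$ with $\ell\ge1$. Use (8), and apply (3) to $w(\alpha_*(x),s)\,w(\alpha_*(x),s+\ell x)$. This gives
$$\int w_kw_{k+\ell}=\int_0^1H(x,\ell x)\,\mathrm dx+O^*(\kappa^{-1/4}),\qquad H(x,t)=\int_0^1w(\alpha_*(x),s)\,w(\alpha_*(x),s+t)\,\mathrm ds.$$
As $H$ has mean zero in $t$, a second application of (3) yields
$$\Big|\int w_kw_{k+\ell}\Big|\le C\ell^{-1/3}+O^*(\kappa^{-1/4}).\tag{12}$$

Let $\tilde s$ be the piecewise linear interpolant of $f'$ on the regular grid of mesh $\delta=1/\lfloor\kappa(\log n)^{-10}\rfloor$. Put $u=\sqrt\kappa(f'-\tilde s)$. Then $|u|\le\sqrt\kappa\,\omega(\delta)\le C(\log n)^{11/2}$. Since $w_k$ has mean zero on each bin,
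$$\frac{\sqrt n}k\Big|\int\tilde s\,w_k\Big|\le C\sqrt\kappa\,\frac{\omega(\delta)}{\delta k}\le C(\log n)^{-9/2}.$$
For large $n$, therefore, $|\int uw_k|\ge(\log n)^{-4}/C$ for all $k\in\mathcal E$. With suitable signs, the Cauchy–Schwarz inequality and (12) give
$$\frac{|\mathcal E|^2}{C(\log n)^8}\le\Big(\int u\sum_{k\in\mathcal E}\pm w_k\Big)^2\le C(\log n)^{11}\big\{|\mathcal E|^{5/3}+|\mathcal E|^2O^*(\kappa^{-1/4})\big\}.$$
The last term is absorbed by the left side. Hence $|\mathcal E|^{1/3}\le C(\log n)^{19}$. ∎

For the lower bounds we create resonances by perturbing $f^\circ(x)=x+1/2$.

**Lemma 9.** *Fix $c>0$ and $J$. Let $t_i=O(\sqrt{\log n})$, and let the integers $k,k_1,\dots,k_J$ be $\kappa/c+O^*(\kappa^{3/4})$. For*
$$f(x)=f^\circ(x)+n^{-1/2}\sum_{i=1}^Jt_i\sin2\pi k_ix$$
*we have $a_k=-\sum_it_iQ(k-k_i)+O^*(\kappa^{-1/4})$. The sequence $Q$ depends only on $c$. It satisfies $Q(\ell)=O(1/|\ell|)$ and $Q(0)>Q_1:=\sup_{\ell\ne0}|Q(\ell)|$.*

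*Proof.* Let $\alpha^\circ$ be the function $\alpha_c$ of $f^\circ$. It is smooth and positive, and $\alpha_j=\alpha^\circ(x)+O^*(\kappa^{-1/4})$ on $A_{kj}$. As $\int w_k=0$,
$$a_k=2\pi\sum_it_i\int_0^1\cos(2\pi k_ix)\,w(\alpha^\circ(x),kx)\,\mathrm dx+O^*(\kappa^{-1/4}).$$
By the symmetry of $w$ and integration by parts,
$$2\pi\int_0^1\cos(2\pi(s-\ell x))\,w(\alpha^\circ(x),s)\,\mathrm ds=-h(x)\cos2\pi\ell x,$$
where
$$h(x)=-\int_0^1\sin(2\pi s)\,G'(\alpha^\circ(x)(2s-1))\,\mathrm ds .$$
The two factors in the last integrand have opposite signs, so $h$ is positive. It is also smooth. By (3), the expansion holds with $Q(\ell)=\int_0^1h(x)\cos2\pi\ell x\,\mathrm dx$, which has the stated properties. ∎

**Proof of Theorem 1(a).** By Lemma 4 we need only compare indices in $\mathcal W$. Since $\omega=o(\omega_0)$, inequality (4) gives $\max_{\mathcal W}|a_k|=o(\sqrt{\log n})$. The set $\mathcal E$ is nonrandom. By Lemma 8 and Gaussian concentration, $\min_{\mathcal E}S_k\ge-(\log n)^{1/4}$ with high probability. By (9), both $S_k$ and $\Delta_k$ are then at least $-o(\sqrt{\log n})$ on $\mathcal E$.

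Let $k^\circ$ minimize $S_k$ over $\mathcal W$. With high probability, the first part of Lemma 7 shows that $k^\circ\notin\mathcal E$, and that $\Delta_{k^\circ}<\Delta_k$ for all $k\in\mathcal E$. Also, by (9),
$$|\Delta_k-S_k|\le2(\log n)^{-4}\ \text{ on }\mathcal W\setminus\mathcal E,\qquad|\hat\Delta_k-S_k|\le(\log n)^{-4}\ \text{ on }\mathcal W.$$
These errors are less than half the gap in Lemma 7. Hence $K_n=k^\circ=\hat K_n$ with high probability. ∎

**Proof of Theorem 1(b).** Take $c=c_*(f^\circ)$ in Lemma 9, and set $t=3/(Q(0)-Q_1)$. Fix positive integers $J$ and $r$. Let $k_i=\lfloor\kappa/c\rfloor+i\lceil\log n\rceil$ and $\Theta=\{1/r,2/r,\dots,1\}^J$. For $\theta\in\Theta\cup\{0\}$ put
$$f_\theta(x)=f^\circ(x)+n^{-1/2}\sum_{i=1}^J(t\sqrt{\log n}+\theta_i)\sin2\pi k_ix .$$
Write $\mathrm P_\theta$ for the corresponding law. The modulus of continuity of $f_\theta'$ is $O(\omega_0(1/\kappa)\min(1,\kappa\delta))$. By concavity, every modulus satisfies
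$$\omega(\delta)\ge\omega(1/\kappa)\min(1,\kappa\delta).\tag{13}$$
For large $n$, therefore, $f_\theta$ belongs to $\mathcal F(\omega)$. It also belongs to $\mathcal F(C_0\omega_0)$ for some $C_0$ depending on $J$, so the lemmas apply. Lemma 1 gives $k_*=\kappa/c+O^*(\sqrt\kappa)$, and hence $k_i\in\mathcal W_0$.

*Step 1: $K_n$ is one of the $k_i$.* Any $k$ is at distance less than $\frac12\log n$ from at most one $k_i$. In Lemma 9 the other frequencies contribute $o(1)$ to $a_k$. Thus
$$a_{k_i}=-Q(0)(t\sqrt{\log n}+\theta_i)+o(1),$$
while $a_k\ge-Q_1t\sqrt{\log n}-O(1)$ for all other $k\in\mathcal W$. The difference is at least $3\sqrt{\log n}-O(1)$. By Lemmas 2 and 4, with high probability $K_n=k_{i^*}$ for some $i^*$. By (9), this index minimizes
$$T_{k_i}-Q(0)\theta_i+o_{\mathrm P}(1).\tag{14}$$

*Step 2: the likelihood.* Put $u_i(x)=\sin(2\pi k_ix)/f_0(x)$, $\ y_i=n^{-1/2}\sum_{j=1}^nu_i(X_j)$, and $I=\frac12\int1/f^\circ$. By the Riemann–Lebesgue lemma, $\int u_iu_{i'}f_\theta$ tends to $I$ if $i=i'$ and to $0$ otherwise. Expanding the logarithm, we get
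$$\log\frac{\mathrm d\mathrm P_\theta}{\mathrm d\mathrm P_0}=\sum_i\big(\theta_iy_i-\tfrac12I\theta_i^2\big)+o_{\mathrm P}(1)\tag{15}$$
under each $\mathrm P_{\theta'}$, $\theta'\in\Theta$. Let $\Omega_n$ be the event that the remainder is at most $\log2$ in absolute value for all $\theta\in\Theta$. Its probability tends to one under each of these laws.

*Step 3: the winning index.* The total variation of $u_i$ is $O(\kappa)$. By (5) and integration by parts, under $\mathrm P_\theta$,
$$y_i=I\theta_i+\int u_i\sqrt{f_\theta}\,\mathrm dB+o_{\mathrm P}(1).$$
The Wiener integrals are odd functions of $B$ and the $T_{k_i}$ are even, so the two families are uncorrelated. Both are sums over the $\nu$ independent blocks, with third absolute moments $O(\nu^{-3/2})$ per block. Lyapunov's theorem and Lemmas 5 and 6 give
$$(T_{k_i},y_i)_{i\le J}\ \xrightarrow{\ \mathcal L\ }\ (\rho N+\tau\epsilon_i,\ I\theta_i+\sqrt I\,\epsilon_i')_{i\le J}.$$
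Here all the normal variables are independent and standard, and $\rho,\tau$ are those of $f^\circ$.

Let $\theta$ be uniform on $\Theta$. By (14), in the limit $i^*$ minimizes $\tau\epsilon_i-Q(0)\theta_i$, and so is independent of $(\epsilon_i')$. As $J\to\infty$ with $r$ fixed, the minima of $\epsilon_i$ over all $i$ and over $\{i:\theta_i=1\}$ are both $-\sqrt{2\log J}+o_{\mathrm P}(1)$. Indices with $\theta_i<1$ have a handicap of at least $Q(0)/r$. Hence, for every $y>0$,
$$\limsup_n\mathrm P\{\theta_{i^*}<1\ \text{ or }\ y_{i^*}>y\}\le\varepsilon(J,r)+\mathrm P\{I+\sqrt IN>y\},\tag{16}$$
where $\varepsilon(J,r)\to0$ as $J\to\infty$.

*Step 4: no statistic finds this index.* Suppose that $\theta_i=1$, and let $\theta'$ be any of the $r$ points of $\Theta$ that agree with $\theta$ outside coordinate $i$. On $\Omega_n\cap\{y_i\le y\}$, relation (15) gives $\mathrm d\mathrm P_\theta/\mathrm d\mathrm P_{\theta'}\le4e^y$. Average over these $\theta'$, then sum over $\theta$ and $i$:
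$$\frac1{|\Theta|}\sum_i\sum_{\theta:\,\theta_i=1}\mathrm P_\theta\{\tilde K_n=k_i,\ y_i\le y,\ \Omega_n\}\le\frac{4e^y}{r|\Theta|}\sum_{\theta'\in\Theta}\sum_i\mathrm P_{\theta'}\{\tilde K_n=k_i\}\le\frac{4e^y}r.$$
Together with (16), this yields
$$\limsup_n\inf_{f\in\mathcal F(\omega)}\mathrm P\{\tilde K_n=K_n\}\le\frac{4e^y}r+\varepsilon(J,r)+\mathrm P\{I+\sqrt IN>y\}.$$
Let $J\to\infty$, then $r\to\infty$, then $y\to\infty$. ∎

**Proof of Theorem 2.** The bounds on $\rho^2$ are in Lemma 5. The proof of Theorem 1(a) shows that $\Delta_{K_n}$ and $\Delta_{\hat K_n}$ both equal $\min_{\mathcal W}S_k+o_{\mathrm P}(1)$. By (10) and Lemma 5, we may replace this minimum in law by $\rho N+\min_{\mathcal W}(q_k+\tau Z_k')$. Now
$$\tau\min_{\mathcal W}Z_k'\le\min_{\mathcal W}(q_k+\tau Z_k')\le\tau\min_{\mathcal W_0}Z_k'+o(1).$$
For a stationary standard Gaussian sequence with correlations $o(1/\log\ell)$, the maximum of $p$ consecutive terms is $\sqrt{2\log p}+o_{\mathrm P}(1)$ (Berman 1964). Both windows have $\log p=\frac14\log n+O(\log\log n)$. So both bounds equal $-\tau\sqrt{\frac12\log n}+o_{\mathrm P}(1)$, and the limit law follows.

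For the last claim, Lemma 4(b) disposes of $\mathcal D_n\setminus\mathcal W$. On $\mathcal D_n\cap\mathcal W$, a union bound gives $\min Z_k\ge-\tau(\sqrt{2\gamma}+\varepsilon/2)\sqrt{\log n}$ with probability tending to one. By (10), the same holds for $T_k$. We conclude by (9), since $q_k\ge0$ and $a_k=o(\sqrt{\log n})$. ∎

**Proof of Theorem 3.** Lemmas 2 and 3 give $\sqrt n(L_k-\hat L_k)=a_k+O^*(\kappa^{-1/16})$. The first claim follows from (4).

For the second, compare $f^\circ$ with $f^\circ+\varepsilon n^{-1/2}\sin2\pi kx$. By (13), for a small fixed $\varepsilon>0$ and large $n$, both densities belong to $\mathcal F(\omega)\cap\mathcal F(\omega_0)$. Their $\chi^2$ divergence is $O(1/n)$, so the law of the sample under the second is contiguous to its law under the first. By Lemma 9, $a_k$ tends to $0$ for the first density and to $-\varepsilon Q(0)$ for the second.

Suppose that $\sqrt n(\tilde L_n-L_k)\to0$ in probability uniformly on $\mathcal F(\omega)$. Then the statistic $\sqrt n(\tilde L_n-\hat L_k)$ tends in probability to $0$ under the first law and to $-\varepsilon Q(0)\ne0$ under the second. This contradicts contiguity. ∎
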